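# A SHORT PROOF OF THE CONSTRUCTION OF NCP FUNCTIONS FROM INVERTIBLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a bijection of $[1,\infty)$ or $(-\infty,1]$ onto $[0,\infty)$ with $f(1)=0$. Lee, Hu and Chen obtained NCP functions by subtracting $\max(a,b)$, $a+b$ or $g(b)a+g(a)b$ from $f(f^{-1}(|a|)+f^{-1}(|b|)-1)$. The last two constructions assume smoothness of $f$ and strict monotonicity of $(f^{-1})'$, and the third also prescribes the direction of this monotonicity and bounds on $g$. We give one short proof of all three constructions, on both domains and under slightly weaker hypotheses. It consists of an additive identity, a comparison with the maximum norm, and the mean value theorem.

*2020 Mathematics Subject Classification.* 90C33, 26A51.

*Key words and phrases.* NCP function, complementarity problem, additive generator, Fischer–Burmeister function.

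## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Its theory and applications are described in [6, 7]. One calls $\phi:\mathbb R^2\to\mathbb R$ an *NCP function* when

$$\phi(a,b)=0\iff a\ge0,\ b\ge 0,\ ab=0. \tag{1.2}$$

Such a function turns (1.1) into the equations $\phi(x_i,F_i(x))=0$, $i=1,\dots,n$. Standard examples are the natural residual $\min(a,b)$, the Fischer–Burmeister function $\sqrt{a^2+b^2}-a-b$ [8], and its extension $\|(a,b)\|_p-a-b$ for $p>1$ [5, 14].

General methods for producing NCP functions go back to Mangasarian [13]. Later ones are due to Luo and Tseng [12], Kanzow, Yamashita and Fukushima [10], Galántai [9], and Alcantara, Chen and their coauthors [2, 3]. A recent account of the field is [4]. Lee, Hu and Chen [11] replaced the $p$-norm by

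$$N(a,b)=f\big(f^{-1}(|a|)+f^{-1}(|b|)-1\big), \tag{1.3}$$

where $f$ is invertible and $f(1)=0$. Their main result, spread over Propositions 3.1, 3.3, 3.4, 3.8 and 3.10 of [11], gives conditions under which

$$N(a,b)-\max(a,b),\qquad N(a,b)-(a+b),\qquad N(a,b)-\big(g(b)a+g(a)b\big)$$

are NCP functions. The three families have separate proofs there. The second is treated in six cases, two of which are subdivided. The third takes another six cases, which use the estimates for the second family and Jensen's inequality. For decreasing $f$, these two proofs are left to analogy.

In this paper, we prove the five propositions together, as Proposition 3.1 below. The main simplification is that a single inequality, $N(a,b)>\max(|a|,|b|)$ for $ab\neq0$, disposes of the three open quadrants in which a coordinate is negative. It replaces both the quadrant-by-quadrant estimates of $f^{-1}$ and the use of Jensen's inequality. In the remaining quadrant, one formula serves for both directions of monotonicity of $(f^{-1})'$. A change of sign removes the distinction between increasing and decreasing $f$.

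The ingredients are classical. Writing an operation through an additive generator is standard in the theory of functional equations [1]. Excluding negative coordinates first and the open first quadrant afterwards is the usual argument for the $p$-norm [5, 14]. The comparison of increments over $[0,a]$ and $[b,a+b]$ is the familiar proof that a convex function vanishing at $0$ is superadditive, and it appears in integral form in [11]. The proofs in [11] are the only earlier proofs of the five propositions known to us, although we have not checked the full texts of [3, 4, 9] for overlap.

## 2. Three model NCP functions

The construction in [11] grew out of the functions

$$\phi_{\ln-\max}(a,b)=\ln(e^{|a|}+e^{|b|}-1)-\max(a,b), \tag{2.1}$$

$$\phi_{\ln-\rm sum}(a,b)=\ln(e^{|a|}+e^{|b|}-1)-(a+b), \tag{2.2}$$

$$\phi_{\rm abs-exp}(a,b)=|a|+|b|-(e^ba+e^ab). \tag{2.3}$$

We use them to show the method. Section 3 does not depend on this section, and the subdifferential formulas of [11] are not treated here.

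**Proposition 2.1** ([11]). *The functions (2.1)–(2.3) are NCP functions.*

*Proof.* Each function is symmetric and vanishes at $(t,0)$ exactly when $t\ge0$. Let $ab\ne0$ and $a\le b$. The leading terms $\ln(e^{|a|}+e^{|b|}-1)$ and $|a|+|b|$ both exceed $|b|$, so (2.1) is positive. If $a<0$, then $a+b$ and $e^ba+e^ab$ are at most $|b|$, so (2.2) and (2.3) are positive too. If $a>0$, they are negative, because

$$e^{a+b}-(e^a+e^b-1)=(e^a-1)(e^b-1)>0\quad\text{and}\quad e^ba+e^ab>a+b. \qquad\square$$

Thus the exact form of the leading term matters only in the open first quadrant. The same is true in general.

## 3. NCP functions built from an invertible function

Throughout this section, either $I=[1,\infty)$ and $\varepsilon=1$, or $I=(-\infty,1]$ and $\varepsilon=-1$. Besides the mean value theorem, we use only the fact that a continuous injective function on an interval is strictly monotone and has a continuous inverse.

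**Proposition 3.1.** *Let $f:I\to[0,\infty)$ be a bijection with $f(1)=0$, and let $N$ be given by (1.3). In (b) and (c), assume also that $f$ is continuous and that $f^{-1}$ is differentiable on $(0,\infty)$.*

(a) *The function $\phi(a,b)=N(a,b)-\max(a,b)$ is an NCP function.*

(b) *If $(f^{-1})'$ is strictly monotone on $(0,\infty)$, then $\phi(a,b)=N(a,b)-(a+b)$ is an NCP function.*

(c) *If $\varepsilon(f^{-1})'$ is strictly increasing on $(0,\infty)$ and $g:\mathbb R\to\mathbb R$ satisfies*

$$g(0)=1,\qquad g(t)\ge1\ \text{ for }t>0,\qquad -\tfrac12\le g(t)\le1\ \text{ for }t<0,$$

*then $\phi(a,b)=N(a,b)-\big(g(b)a+g(a)b\big)$ is an NCP function.*

*Proof.* The function $h=\varepsilon(f^{-1}-1)$ is a bijection of $[0,\infty)$ onto itself with $h(0)=0$. The argument of $f$ in (1.3) equals $1+\varepsilon\big(h(|a|)+h(|b|)\big)$, which lies in $I$. Hence $N=N(a,b)\geq0$ is well defined, and

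$$h(N)=h(|a|)+h(|b|). \tag{3.1}$$

Each $\phi$ is symmetric. Since $N(t,0)=|t|$, the value $\phi(t,0)$ is $|t|-\max(t,0)$ in (a) and $|t|-t$ in (b) and (c), so it vanishes exactly when $t\ge0$. It remains to show that $\phi(a,b)\neq0$ when $ab\ne0$ and $a\le b$. For such a point, both terms on the right of (3.1) are positive.

(a) If $N=b$, then $b\ge0$ and (3.1) gives $h(|a|)=0$, a contradiction.

(b), (c) Put $L=g(b)a+g(a)b$, with $g\equiv1$ in (b). We must show that $N\ne L$. Now $h$ is continuous and strictly increasing, so (3.1) gives $N>\max(|a|,|b|)$.

If $a<0$, the bounds on $g$ give $L\le a+b$ when $b>0$, and $L\le\frac12(|a|+|b|)$ when $b<0$. Either way,

$$L\le\max(|a|,|b|)<N.$$

If $a>0$, then (3.1) and the mean value theorem give points $\xi,\eta$ with $0<\xi<a\le b<\eta$ and

$$h(a+b)-h(N)=\big[h(a+b)-h(b)\big]-\big[h(a)-h(0)\big]=a\big(h'(\eta)-h'(\xi)\big).$$

In (b) this is nonzero, so $N\ne a+b=L$. In (c) it is positive, so $N<a+b\le L$. $\square$

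**Remark 3.2.** Since $f^{-1}(0)=1$, Proposition 3.1 contains the five propositions of [11] as follows.

| | $\varepsilon=1$ | $\varepsilon=-1$ |
|---|---|---|
| Part (a) | Proposition 3.1(a) | Proposition 3.1(b) |
| Part (b) | Proposition 3.3 | Proposition 3.4 |
| Part (c) | Proposition 3.8 | Proposition 3.10 |

In (b) and (c), the hypotheses of [11] are slightly stronger: $f$ is continuously differentiable, and $g(t)>-\frac12$ for $t<0$. In (a), the proof in [11] infers monotonicity of $f$ from invertibility, a step that needs continuity. The proof above uses neither property, so it covers every bijection allowed by the statement.

**Example 3.3.** Take $I=[1,\infty)$.

1. For $f(t)=\ln t$, we have $h(t)=e^t-1$. Parts (a) and (b) give (2.1) and (2.2), and part (c) applies as well.
2. For $f(t)=(t-1)^{1/p}$ with $p>0$, we have $h(t)=t^p$ and $N(a,b)=(|a|^p+|b|^p)^{1/p}$. Part (a) applies for every $p>0$, part (b) for $p\ne1$, and part (c) for $p>1$. When $p>1$, this $f$ is not differentiable at $1$, so the weaker smoothness assumption is needed to include the $p$-norms.

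Examples 3.6 and 3.7 of [11] show that monotonicity of $(f^{-1})'$ is not necessary in part (b). The inequalities used in those examples are in fact the exact condition.

**Proposition 3.4.** *Let $f:I\to[0,\infty)$ be a continuous bijection with $f(1)=0$, and put $h=\varepsilon(f^{-1}-1)$. Then $N(a,b)-(a+b)$ is an NCP function if and only if*

$$D(a,b)=h(a+b)-h(a)-h(b)$$

*is positive for all $a,b>0$ or negative for all $a,b>0$.*

*Proof.* The proof of Proposition 3.1(b) uses derivatives only in its last paragraph. Hence $N(a,b)-(a+b)$ is an NCP function exactly when it has no zero in $(0,\infty)^2$. By (3.1), its zeros there are those of $D$. Since $D$ is continuous and $(0,\infty)^2$ is connected, $D$ has no zero there exactly when it has a constant strict sign. $\square$

**Remark 3.5.** The constant $-\frac12$ in Proposition 3.1(c) cannot be replaced by a smaller constant independent of $f$. For $p>1$, let $f(t)=(t-1)^{1/p}$, and let $g=1$ on $[0,\infty)$ and $g=-2^{1/p-1}$ on $(-\infty,0)$. Then

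$$\phi(-1,-1)=2^{1/p}-2\cdot2^{1/p-1}=0,$$

so $\phi$ is not an NCP function, while $-2^{1/p-1}\to-\frac12$ as $p\to\infty$.

**Remark 3.6.** The same comparisons give the related result of [3] quoted in [11, Remark 3.11]. Suppose that $g(0)=1$, that $g>1$ on $(0,\infty)$, and that $-1<g\le1$ on $(-\infty,0)$. Put $L=g(b)a+g(a)b$. Then $|a|+|b|-L$ is an NCP function. Indeed, it is symmetric and equals $|t|-t$ at $(t,0)$. Moreover,

- $L\le a+b<|a|+|b|$ if $a<0<b$;
- $L<|a|+|b|$ if $a,b<0$;
- $L>|a|+|b|$ if $a,b>0$.

The choice $g(t)=e^t$ gives (2.3).

## 4. Conclusion

The three constructions of [11] follow from the identity $h(N)=h(|a|)+h(|b|)$. The construction with $\max(a,b)$ needs only bijectivity of $h$. For the other two, monotonicity of $h$ and the bounds on $g$ settle every point outside the open first quadrant, and the hypothesis on $h'$ is used once, inside that quadrant.
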